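# Likelihoods and Exact Path Sampling for Context-Dependent Evolutionary Models at Every Divergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a context-dependent substitution model, the probability that one sequence evolves into another does not factor over sites. For neighbor-dependent models, Mathews and Schmidler approximate it in time exponential in the largest cluster of observed mutations, provided the $n$ sites carry $O(\sqrt n)$ mutations and the divergence time $T$ is $O(n^{-1/2})$. We remove the exponential factor and both restrictions whenever the stationary law satisfies a log-Sobolev inequality. This covers every reversible model and their CpG model at every interaction strength. For all sequences and all $T>0$, we compute the likelihood deterministically to relative error $\epsilon$ in $n(n/\epsilon)^{o(1)}$ operations. We also sample endpoint-conditioned paths exactly in $O(n(1+T))$ expected operations. Both algorithms rest on a locality bound for the log-likelihood that is uniform in $T$, and for which the log-Sobolev inequality is necessary and sufficient. Without that inequality, single-site Metropolis and sequential Monte Carlo still have polynomial complexity for $T=O(\log n)$.

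## 1. Introduction

Suppose a sequence $x$ of length $n$ evolves for time $T$ and is then observed as $y$. The probability $p_T(y\mid x)$ of this event is the basic input to likelihood-based phylogenetics. If sites evolve independently, it is a product of $n$ entries of small matrix exponentials. Dependent-site models (DSMs) let the rate at a site depend on nearby letters, as is needed for CpG effects [9, 10] and somatic hypermutation [22]. The likelihood is then one entry, often exponentially small, of the exponential of an exponentially large matrix.

One approach samples the unobserved substitution history by Markov chain Monte Carlo (MCMC) [9, 10, 21]. Another uses local approximations [13], which can be justified by the finite speed at which dependence propagates [18]. That argument calls for windows that grow with $T$.

The closest work is by Mathews and Schmidler. Their importance sampler [16] has cost exponential in the Hamming distance $r$ between $x$ and $y$. In [17, Theorems 1 and 2] they assume $r=O(\sqrt n)$ and $T=O(r/n)$. They then bound a warm-start mixing time, and the cost of a sequential Monte Carlo (SMC) estimator, by $\exp(cr_\star)$ up to polynomial factors. Here $r_\star$ is the size of the largest cluster of mutations with overlapping contexts, and it can be of order $\sqrt n$.

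Related results for spin chains also deteriorate with time. The quasi-linear algorithm of Kuwahara, Alhambra and Anshu [12] needs inverse temperature $o(\log n)$, and it controls a matrix norm rather than the relative error of an entry. The path-integral mixing bounds of Crosson and Harrow [5] are exponential in the inverse temperature. The locality results for time-evolved measures in [7] concern short times or weak interactions.

Our main result is a likelihood algorithm whose cost bound is almost linear in $n$ and does not involve $r$, $r_\star$ or $T$. Our second is an exact path sampler of optimal expected cost. We also answer the question raised in [17] of whether the mixing bound can be improved: with single-site blocks it becomes polynomial.

Section 2 fixes notation and Section 3 states the results. Section 4 proves the locality bound, Section 5 analyzes the algorithms, and Section 6 concludes. Supporting results are proved in Appendix A.

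## 2. Background and Notation

### 2.1. Models of Molecular Evolution

Fix an alphabet $\mathscr A$ of size $a\ge2$ and an even integer $k\ge2$. The context of site $i$ is $\mathcal C_i=\{j\in[n]:|j-i|\le k/2\}$. In state $z\in\mathscr A^n$, site $i$ changes to $b\ne z_i$ at rate
$$q_i(z,b)=\gamma_i(b;z_i)\,\phi_i(b;z_{\mathcal C_i}).$$
All values of $\gamma_i$ and $\phi_i$ lie between fixed positive constants. The CpG model of [17] has
$$\phi_i=\lambda^{\mathbf 1_{\rm CG}(z_{i-1},z_i)+\mathbf 1_{\rm CG}(z_i,z_{i+1})}.\tag{1}$$
Let $Q$ be the rate matrix, $\rho$ its stationary law, and $p_T(y\mid x)=e^{TQ}(x,y)$. We write $z\sim z'$ if $z$ and $z'$ differ at exactly one site.

For a path $\mathcal P=(\mathcal P_1,\dots,\mathcal P_n)$ on $[0,t]$, let $m_i$ be the number of jumps of $\mathcal P_i$. Paths are integrated using counting measure on jump counts and letters, and Lebesgue measure on ordered jump times. The path density is $\prod_iW_i$, where
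$$W_i=\exp\Big(-\int_0^t\sum_{b\neq \mathcal P_i(s)}q_i(\mathcal P(s),b)\,ds\Big)\prod_{s:\ \mathcal P_i\text{ jumps at }s}q_i(\mathcal P(s-),\mathcal P_i(s)).$$
The factor $W_i$ depends only on the paths in $\mathcal C_i$, and
$$|\log W_i|\le C_1(t+m_i).\tag{2}$$
Let $\pi$ be the law of the path on $[0,T]$ conditioned to run from $x$ to $y$.

Positive constants $c,C$ may change from line to line. They depend only on $a$, $k$, the rate bounds and, where Assumption 1 below is used, its constant. Running times count operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$ and uniform random draws have unit cost, and a singular value decomposition has polynomial cost.

### 2.2. Windows and Rectangles

Fix a letter $o$. For an interval $I\subseteq[n]$, the *window* on $I$ is the chain on $\mathscr A^I$ obtained by freezing all other sites at $o$. Call its rate matrix $Q_I$, and put $p_I=e^{TQ_I}(x_I,y_I)$ and $p_\emptyset=1$. With $[i,j]=\emptyset$ for $i>j$, define
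$$\Phi_{[i,j]}=\log\frac{p_{[i,j]}\,p_{[i+1,j-1]}}{p_{[i+1,j]}\,p_{[i,j-1]}}.$$
The sum over all intervals telescopes:
$$\log p_T(y\mid x)=\sum_I\Phi_I.\tag{3}$$
Write $\bar T=\min(T,1)$, and let $r_I$ be the Hamming distance between $x_I$ and $y_I$. Then
$$c^{|I|}\bar T^{r_I}\le p_I\le(C|I|\bar T)^{r_I}.\tag{4}$$
For $T\le1$, the lower bound counts paths with exactly $r_I$ jumps, and the upper bound is a Poisson tail bound. For $T>1$, condition on the state at time $T-1$.

A *column* is a set of $k$ consecutive sites. A *rectangle* of width $w\ge k$ and height $t$ consists of an interval $I$ of $w$ sites, the two adjacent columns, and the time interval $[0,t]$. Let $I^+$ be $I$ enlarged by $k/2$ sites on each side. Given *side paths* $\alpha,\beta$ on the two columns and states $z,z'\in\mathscr A^I$, consider
$$\int\prod_{i\in I^+}W_i\ d\mathcal P_I,\tag{5}$$
where $\mathcal P_I$ runs from $z$ to $z'$. We denote (5) by $U(z,z')$ when the side paths are fixed, and by $Z(\alpha,\beta)$ when the endpoints are fixed. The normalized integrand is the *path law* of the rectangle. The path law of a window is its endpoint-conditioned law.

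Cutting at an intermediate time expresses $U$ as a matrix product. Cutting along an interior column expresses $Z$ as a composition of kernels, integrated over the path of that column. Indeed, the factors $W_i$ in the left half of the column involve nothing to its right, and symmetrically for the right half.

### 2.3. Projective Diameter

For a positive kernel $A$, let
$$\Delta(A)=\sup_{u,u',v,v'}\log\frac{A(u,v)A(u',v')}{A(u,v')A(u',v)}.$$
We use three facts. The first two follow from the definition, and the third is Birkhoff's contraction theorem [2].

* **(P1)** $\Delta$ is subadditive under pointwise products and quotients, vanishes on kernels $f(u)g(v)$, and satisfies $\Delta(A)\le4\sup|\log A|$.
* **(P2)** Composing $A$ on either side with a positive kernel does not increase $\Delta$. If the rows of a matrix $A$ are normalized to sum to one, any two of them agree entrywise within a factor $e^{\Delta(A)}$.
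* **(P3)** Compositions satisfy $\Delta(AB)\le\tanh(\Delta(A)/4)\,\Delta(B)$.

### 2.4. MCMC and SMC for Endpoint-Conditioned Paths

Let $\mu=\bigotimes_i\mu_i$ be the endpoint-conditioned law when $\phi_i\equiv1$. The lazy single-site Metropolis kernel $K$ holds with probability $1/2$. Otherwise it picks a uniform site $i$, proposes a path from $\mu_i$, and applies the Metropolis rule for $\pi$. This is the chain of [17] with singleton blocks. Let $\tau(\epsilon,\omega)$ be the number of steps needed to reach total variation distance $\epsilon$ from every initial law bounded by $\omega\pi$.

The SMC sampler [17, Algorithm 1] moves $N$ particles through the endpoint-conditioned laws $\pi_v$ with multipliers $\phi_i^{v/V}$, for $v=0,\dots,V$. At stage $v$ it resamples using the ratio $w_v$ of consecutive unnormalized densities, and then takes $s$ Metropolis steps. Its estimate is the independent-site likelihood times the product of the average weights.

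## 3. Main Results

For a law $\sigma$ on sequences, put
$$\mathcal D_\sigma(f)=\sum_z\sigma(z)\sum_{z'\sim z}(f(z')-f(z))^2,\qquad \operatorname{Ent}_\sigma(f)=\sigma\Big(f\log\frac f{\sigma(f)}\Big).$$

**Assumption 1.** The stationary law satisfies $\operatorname{Ent}_\rho(f^2)\le C_{\rm LS}\,\mathcal D_\rho(f)$ for all $f$, with $C_{\rm LS}$ independent of $n$.

This assumption concerns only the equilibrium of the model. It places no condition on the data or on $T$.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *$\rho(z)\propto\exp\sum_I\Psi_I(z_I)$, where $I$ ranges over intervals and $|\Psi_I|\le B|I|^{-4}$ for a fixed $B$.*
2. *The model is reversible.*
3. *The model is the CpG model (1), with any $\lambda>0$ and any $\gamma_i$.*
4. *$|\phi_i-1|\le\delta_0$ for all $i$, where $\delta_0>0$ depends only on $a$, $k$ and the bounds on $\gamma_i$.*

Results of this type are standard [4, 23]. Appendix A.2 proves the version needed here. Our main result is the following.

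**Theorem 1.** *Under Assumption 1 there is a deterministic algorithm that, for all $x,y\in\mathscr A^n$, $T>0$ and $\epsilon\in(0,1)$, computes $p_T(y\mid x)$ with relative error at most $\epsilon$ in*
$$n\exp\big(Cu^{2/3}(\log u)^{5/3}\big)=n\,(n/\epsilon)^{o(1)}$$
*operations, where $u=3+\log(n/\epsilon)$.*

The next theorem strengthens the approximate sampling guarantee of [17, Corollary 1].

**Theorem 2.** *Under Assumption 1, for all $x,y$ and $T>0$, an exact sample from $\pi$ can be drawn in $O(n(1+T))$ expected operations.*

This is the order of the input size plus the expected output size. Both theorems follow from a bound on the terms of (3).

**Theorem 3.** *Under Assumption 1, for all $x,y$, all $T>0$ and all intervals with $|I|\ge2$,*
$$|\Phi_I|\le C\exp(-c|I|/\log|I|).\tag{6}$$
*Conversely, if (6) holds for all these $x,y,T,I$, with constants independent of $n$, then Assumption 1 holds.*

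**Remark 1.** If $T$ is restricted to a bounded interval $(0,T_0]$, the proofs give Theorem 1, Theorem 2 and (6) without Assumption 1, with constants depending on $T_0$. In particular, they apply to every instance covered by [17, Theorem 2].

Finally, we bound the algorithms of Section 2.4 for an arbitrary model.

**Theorem 4.** *Assumption 1 is not required. For every $\xi>0$ there is $C_\xi$ such that, for all $x,y,T$, $\omega\ge1$ and $\epsilon\in(0,1)$,*
$$\tau(\epsilon,\omega)\le n^2e^{C_\xi(1+T)}(n\omega/\epsilon)^\xi.$$
*With this kernel, SMC estimates $p_T(y\mid x)$ to relative error $\epsilon$, with probability at least $3/4$, using $\operatorname{poly}(n,1/\epsilon,e^T)$ Markov transitions.*

## 4. Time-Uniform Locality Bound

### 4.1. Background and Proof Overview

We must show that the two sides of a wide rectangle are almost independent. If the terminal state were free, this would follow from finite propagation speed. The difficulty comes from conditioning on the terminal state.

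We first show that a rectangle of width $w$ forgets its initial state on the time scale $\log w$, even when the side paths are prescribed. The effect of the terminal condition is therefore confined to a layer at the top. This reduces a rectangle to a lower one, and a recursion over heights finishes the proof. Confining dependence to a boundary layer is an idea from the work of Martinelli, Olivieri and Schonmann on planar spin systems [15].

Jump counts are unbounded, so we need the following two lemmas. They are proved in Appendix A.1 without Assumption 1.

**Lemma 1.** *There is $\theta_0\ge1$ with the following property. Take a rectangle of height $t$ whose side paths have at most $N$ jumps each, or a window run for time $t$, with $N=0$. Under its path law, for $\theta\ge\theta_0$ and $i\in I$,*
$$\log\mathbb E\,e^{\theta m_i}\le C_\theta(1+t)+2^{-\operatorname{dist}(i,I^c)/k}\,\theta N.$$

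**Lemma 2.** *(a) In a rectangle of height $t$, the restriction of $Z$ to side paths with at most $N$ jumps has $\Delta(Z)\le C(1+t+N)$.*

*(b) If $z\sim z'$, then $\rho(z)\le C\rho(z')$.*

We now fix a constant $\kappa\ge1$. A column path is *$h$-regular* if it has at most $\kappa h$ jumps. It is *$(h,g)$-regular* if, in addition, it has at most $\kappa g$ jumps in its last $g$ time units.

Let $D(h,w)$ be the supremum of $\Delta(Z)$, restricted to $h$-regular side paths, over all rectangles of height at most $h$ and width at least $w$, and over all endpoints. An empty supremum is zero. By Lemma 2(a), there is $C_0\ge\theta_0$, independent of $\kappa$, such that
$$D(g,w)\le\chi g\quad\text{for }g\ge1,\qquad\text{where }\chi=C_0\kappa.\tag{7}$$

Let $1\le g\le h$, and take a rectangle of height at most $h$ with $h$-regular sides. Consider an interior column at distance at least $k\log_2(\kappa h)$ from both sides. Let $m$ count its jumps in the last $g$ time units, and set $\theta=3C_0+1$. Condition on the state at the start of that period. Lemma 1 and Hölder's inequality give $\mathbb Ee^{\theta m}\le e^{C'g}$, with $C'$ independent of $\kappa$.

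Fix $\kappa=\max(1,C')$. Markov's inequality, applied for both $g$ and $h$, gives
$$\Pr(\text{the column is not }(h,g)\text{-regular})\le2e^{-3\chi g}.\tag{8}$$
The same bound holds for any column of a window run for time at most $h$.

### 4.2. Forgetting in Time

**Lemma 3.** *Under Assumption 1 there is $C_2$ such that every rectangle of width $w$ and height $g\ge C_2\log2w$, with $g$-regular side paths, satisfies*
$$\Delta(U)\le C\exp(-cg/\log2w).$$
*The same bound holds for $U=e^{gQ_I}$ when $|I|\le w$.*

*Proof.* **Step 1: the evolution equation.** Let $\sigma$ be the marginal of $\rho$ on $I$. It inherits the log-Sobolev inequality, and hence the Poincaré inequality $\operatorname{Var}_\sigma f\le C\mathcal D_\sigma(f)$. By Lemma 2(b), $\sigma(z)\le C\sigma(z')$ for $z\sim z'$. In particular, $\min\sigma\ge e^{-Cw}$.

Call an operator
$$Gf(z)=\sum_{z'\sim z}\hat q(z,z')(f(z')-f(z))+\psi(z)f(z)$$
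*admissible* if $|\psi|\le C$, $c\le\hat q\le C$, and there are rates $\bar q\in[c,C]$ that leave $\sigma$ invariant and agree with $\hat q$ except for moves at $k$ or fewer sites.

Between jumps of the side paths, $U$ evolves by an admissible operator. Here $\hat q$ gives the interior rates with the current side letters, and $-\psi$ is the total exit rate of the sites in $I^+\setminus I$. For $\bar q$, average the true rates under $\rho$ conditional on the letters in $I$. These averaged rates preserve $\sigma$, because $\rho(Qf)=0$ for every function $f$ of those letters. They equal $\hat q$ at each site with $\mathcal C_i\subseteq I$.

At a side jump, $U$ is multiplied by a diagonal matrix with entries in $[c,C]$. For a window, $\psi=0$ and there are no diagonal factors.

The $L^2(\sigma)$-adjoint of an admissible operator is admissible, with adjusted constants. Its rates are $\hat q^*(z,z')=\sigma(z')\hat q(z',z)/\sigma(z)$, and we compare them with $\bar q^*$. Its potential is $\psi+\sum_{z'}(\hat q^*-\hat q)$. This is bounded because invariance gives $\sum_{z'}(\bar q^*-\bar q)=0$.

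**Step 2: two differential inequalities.** Let $f>0$ solve $\partial_tf=Gf$ with $G$ admissible. Define
$$H_2=\log\frac{\sigma(f^2)}{\sigma(f)^2},\qquad H_0=\log\sigma(f)-\sigma(\log f).$$
The difference between $G$ and the generator with rates $\bar q$ has norm at most $C$ on both $L^1(\sigma)$ and $L^2(\sigma)$. Hence
$$|\partial_t\log\sigma(f)|\le C,\qquad\partial_t\log\sigma(f^2)\le C-c\,\mathcal D_\sigma(f)/\sigma(f^2).$$
Jensen's inequality under the law proportional to $f^2\sigma$ gives $H_2\le\operatorname{Ent}_\sigma(f^2)/\sigma(f^2)$. The log-Sobolev inequality therefore yields
$$H_2'\le C-cH_2.\tag{9}$$

For $H_0$ we follow Nash's method for heat kernel lower bounds [19]. Write $d=\log f(z')-\log f(z)$. Since $\bar q$ preserves $\sigma$,
$$\partial_t\,\sigma(\log f)=\sigma(\psi)+\sum_z\sigma(z)\sum_{z'\sim z}\big[\hat q\,(e^d-1)-\bar q\,d\big].$$
The bracket is at least $cd_+^2$ when $\hat q=\bar q$. It is at least $cd_+^2-C$ for the boundedly many other moves from $z$. Exchanging $z$ and $z'$, and using $\sigma(z)\le C\sigma(z')$, we obtain
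$$\partial_t\,\sigma(\log f)\ge c\,\mathcal D_\sigma(\log f)-C\ge c\operatorname{Var}_\sigma(\log f)-C.$$
By the Paley–Zygmund inequality, the set $\{f\ge\sigma(f)/2\}$ has measure at least $e^{-H_2}/4$. On this set, $\log f-\sigma(\log f)\ge H_0-\log2$. Thus
$$H_0'\le C-ce^{-H_2}(H_0-\log2)_+^2.\tag{10}$$
Suppose $H_2\le C$ throughout a unit time interval. Then (10) gives $(1/H_0)'\ge c$ whenever $H_0$ exceeds a constant. So $H_0\le C$ at the end of the interval, whatever its initial value.

**Step 3: one slab.** Consider a time slab $[0,t]$ with $t\ge C_2\log2w$ and at most $4\kappa t$ side jumps, at times $s_j$. We show that its matrix $U$ has $\Delta(U)\le C$.

With $c$ as in (9), averaging over $[t/3,2t/3]$ produces a time $s$ in that interval such that
$$\sum_je^{-c|s-s_j|}\le C.\tag{11}$$
Delete the diagonal factors at times in $[s-1,s+1]$. By (11) there are at most $C$ of them, so each entry of $U$ changes by a bounded factor. For the modified evolution, write
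$$U(z,z')=\sigma(f\tilde f),\qquad f(v)=U_{[0,s]}(z,v)/\sigma(v),\qquad\tilde f(v)=U_{[s,t]}(v,z').$$

The function $f$ evolves forward from time $0$ by the adjoint operators, and $\tilde f$ evolves backward from time $t$. Each starts with $H_2\le Cw$ and becomes positive immediately. Each diagonal factor raises $H_2$ by at most $C$.

For $C_2$ large, (9) and (11) give $H_2\le C$ during the last unit of both evolutions. By (10), $H_0(f)$ and $H_0(\tilde f)$ are at most $C$. Jensen's inequality and Cauchy–Schwarz now give
$$c\le e^{-H_0(f)-H_0(\tilde f)}\le\frac{\sigma(f\tilde f)}{\sigma(f)\sigma(\tilde f)}\le e^{(H_2(f)+H_2(\tilde f))/2}\le C.$$
The denominator is a function of $z$ times a function of $z'$. Hence $\Delta(U)\le C$ by (P1).

**Step 4: many slabs.** Divide $[0,g]$ into $\lfloor g/(C_2\log2w)\rfloor$ equal slabs. There are at most $2\kappa g$ side jumps, so Step 3 applies to at least half of the slabs. The result follows from (P2) and (P3). ∎

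### 4.3. Forgetting Along the Sequence

Write $Z_*(\alpha,\beta)$ for the sum of (5) over the terminal state $z'$.

**Lemma 4.** *There is $C_3$ such that, for $h\ge1$, every rectangle of height at most $h$ and width $w\ge C_3h$ has $\Delta(Z_*)\le e^{-h}$ on $h$-regular side paths.*

*Proof.* The product $\prod_{i\in I}W_i$ is the density of a Markov process on $\mathscr A^I$ driven by $\alpha$ and $\beta$. Thus $Z_*=\mathbb E[F_LF_R]$, where $F_L$ and $F_R$ collect the factors in $I^+\setminus I$ on the two sides. The variable $F_L$ depends only on $\alpha$ and the first $k/2$ interior paths, and symmetrically for $F_R$. By (2), both lie in $[e^{-Ch},e^{Ch}]$.

Construct the process from independent marked Poisson clocks of bounded rate, one per site. Using the same clocks, run each half of $I$ with the other half frozen. These two auxiliary processes are independent, and each uses only one side path.

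The values of $F_L$ and $F_R$ are unchanged unless a discrepancy travels from the middle of $I$ to one of its ends. This requires $m=\lceil w/(2k)\rceil$ clock rings at increasing times, at sites successively within distance $k/2$, ending in the first or last $k/2$ sites. The expected number of such chains is at most $k(Ch)^m/m!$. Therefore
$$Z_*(\alpha,\beta)=A(\alpha)B(\beta)\Big(1+O\big(e^{Ch}(Ch/m)^m\big)\Big)$$
for positive functions $A,B$. Take $C_3$ large and apply (P1). ∎

The next lemma compares two heights.

**Lemma 5.** *Let Assumption 1 hold. Suppose $1\le g\le h$, $w\ge C_3h$ and $g\ge C_2\log2w$. Let $m\ge1$ be an integer with $4(m+1)e^{-3\chi g}\le1$. Then*
$$D\big(h,\ mw+\lceil C_4(m+\log h)\rceil\big)\le16(m+1)e^{-3\chi g}+\delta\tanh(\delta/4)^{m-1},$$
*where $\delta=D(g,w)+C\exp(-cg/\log2w)$ and $C_4$ is a constant.*

*Proof.* First take a rectangle of width exactly $w$ and height $t\le h$. We claim that $\Delta(Z)\le\delta$ on $(h,g)$-regular side paths. For $t\le g$ this follows from the definition of $D$.

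For $t>g$, let $U^{\rm top}$ be the matrix of the last $g$ time units, and fix a state $v_0$. By Lemma 3 and (P2), for every state $v$,
$$\frac{U^{\rm top}(v,z')}{\sum_{z''}U^{\rm top}(v,z'')}=e^{O(\eta)}\frac{U^{\rm top}(v_0,z')}{\sum_{z''}U^{\rm top}(v_0,z'')},\qquad\eta=e^{-cg/\log2w}.$$
Summing over the state $v$ at time $t-g$ gives
$$Z=e^{O(\eta)}\,Z_*\,Z^{\rm top}/Z_*^{\rm top},$$
where the top rectangle starts from $v_0$. Lemma 4 applies to $Z_*$ and $Z_*^{\rm top}$, while $\Delta(Z^{\rm top})\le D(g,w)$. The claim follows from (P1).

Now take a rectangle of at least the width in the statement, with $h$-regular sides. For $C_4$ large, it contains $m+1$ columns separated by gaps of exactly $w$ sites, all far enough from the sides for (8). Restrict the integral defining $Z$ so that these columns are $(h,g)$-regular.

This multiplies $Z$ by a factor in $[1-p,1]$, where $p=2(m+1)e^{-3\chi g}\le1/2$. So it changes $\Delta(Z)$ by at most $8p$. The restricted kernel is a composition of two outer kernels and $m$ kernels covered by the claim. Apply (P2) and (P3). ∎

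**Lemma 6.** *Under Assumption 1, for every sufficiently large $w$ there is $h\ge cw$ with $D(h,w)\le\exp(-cw/\log w)$.*

*Proof.* Let $g$ be a large constant. Put $h_0=g^2$ and $w_0=\lceil e^{2\chi g}\rceil$. Apply Lemma 5 with heights $g,h_0$, width $\lceil C_3g^2\rceil$ and $m=\lceil e^{\chi g}\rceil$. For large $g$, its hypotheses hold and the resulting width is at most $w_0$.

By (7), $\delta\le\chi g+1$. Since $\tanh(\delta/4)\le1-e^{-\delta/2}$, both terms in the bound tend to zero as $g\to\infty$. Hence $D(h_0,w_0)\le e^{-1}$ for large $g$.

Define
$$h_j=2^jh_0,\qquad w_{j+1}=2w_j+\lceil C_4(2+\log h_{j+1})\rceil,\qquad\varepsilon_j=\exp(-2^j/(j+1)).$$
For large $g$ we have $2^jw_0\le w_j\le2^{j+1}w_0$. Consequently,
$$h_j/\log2w_j\ge cg\,2^j/(j+1),$$
with $c$ independent of $g$. We can therefore fix $g$ so that, for every $j$, Lemma 5 applies with heights $h_j,h_{j+1}$, width $w_j$ and $m=2$, and gives
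$$D(h_{j+1},w_{j+1})\le\tfrac14\varepsilon_j^2+\tfrac14\big(D(h_j,w_j)+\tfrac12\varepsilon_j\big)^2.$$
Since $\varepsilon_j^2\le\varepsilon_{j+1}$, induction yields $D(h_j,w_j)\le\varepsilon_j$. For $w_j\le w<w_{j+1}$, take $h=h_j$. ∎

### 4.4. Proof of Theorem 3

For $|I|\ge2$, the powers of $\bar T$ in (4) cancel in $\Phi_I$. This proves (6) for intervals of bounded length.

Let $I=[i,j]$ be long. Put $w=|I|-2k-2$, and take $h$ from Lemma 6. Suppose $T>h$, and let $J$ be one of the four windows defining $\Phi_I$. Then $p_J$ is an average over $v$ of $e^{hQ_J}(v,y_J)$. By Lemma 3 and (P2), replacing $T$ by $h$ changes $\log p_J$ by at most $C\exp(-c|I|/\log|I|)$. We may thus assume $T\le h$.

All four windows contain the columns $[i+1,i+k]$ and $[j-k,j-1]$. Let $Z$ be the kernel of the rectangle between these columns. Then
$$p_J=\iint A_J(\alpha)\,Z(\alpha,\beta)\,B_J(\beta)\,d\alpha\,d\beta.$$
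The function $A_J$ depends on $J$ only through whether $i\in J$, and $B_J$ only through whether $j\in J$.

By (8), restricting to $h$-regular $\alpha,\beta$ changes each $\log p_J$ by at most $Ce^{-h}$. By (P2), the log cross-ratio of the four restricted integrals is at most $D(h,w)$ in absolute value. This proves (6).

For the converse, let $T\to\infty$ in (3). Each $\Phi_I$ converges to a function $\Psi_I(y_I)$, and $\log\rho(y)=\sum_I\Psi_I(y_I)$. The singleton terms are bounded by (4), and the others by (6). Case 1 of Proposition 1 gives Assumption 1. ∎

## 5. Algorithms for Endpoint-Conditioned CTMCs

### 5.1. Computing a Window Likelihood

By Theorem 3, windows of length slightly above $\log(n/\epsilon)$ suffice. We must evaluate them at a cost subexponential in their length, uniformly in $T$.

The *bond dimension* of a vector on $\mathscr A^I$ is the largest rank obtained by viewing it as a matrix indexed by the letters on the two sides of a cut. Let $|I|\le L$. We use two facts from Oseledets [20].

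* A vector of bond dimension $R$ has a tensor-train representation of size $O(LR^2)$. Entries, sums and products with local operators can be computed from such representations in $\operatorname{poly}(L,R)$ operations.
* Given a representation of bond dimension $R'$, *rounding to $R$* takes $\operatorname{poly}(L,R')$ operations. It returns a representation of bond dimension at most $R$ whose Euclidean error is at most $\sqrt L$ times the least possible. In particular, it is exact if the input vector has bond dimension at most $R$.

The next lemma is due to Arad, Kitaev, Landau and Vazirani [1, Lemma 4.2]. They state it for Hamiltonians, so Appendix A.3 repeats their argument for rate matrices.

**Lemma 7.** *Across any cut, a polynomial of degree at most $M$ in $Q_I$ is a sum of at most $R_M=\exp(C\sqrt M\log2M)$ tensor products of operators on the two sides.*

It follows that such a polynomial can be applied exactly to a vector of bond dimension $R$ in $\operatorname{poly}(L,M,R,R_M)$ operations. Use Horner's rule, and round to $RR_M$ after each step.

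**Proposition 2.** *Under Assumption 1, for large $L$, $|I|\le L$ and all $T>0$, the number $\log p_I$ can be computed to within $e^{-L}$ in $\exp(CL^{2/3}\log L)$ operations.*

*Proof.* Write $P_t=e^{tQ_I}$. Let $\|\cdot\|$ denote the supremum norm and its induced operator norm. Put $\eta=e^{-AL}$ for a large constant $A$. Let $S_t$ be the Taylor polynomial of $P_t$ of degree $M=\lceil C_AL^{4/3}\rceil$. Since $\|Q_I\|\le CL$, a large enough $C_A$ gives
$$\|S_t-P_t\|\le\eta\min(t,1)^L\qquad\text{for }t\le2L^{1/3}.\tag{12}$$
Note that $\log R_M=O(L^{2/3}\log L)$.

If $T\le L^{1/3}$, compute $(S_T\mathbf 1_{y_I})(x_I)$. By (4) and (12), its relative error is at most $e^{-2L}$.

Otherwise, replace $T$ by $\min(T,L^2)$. By Lemma 3 and (P2), this changes $\log p_I$ by at most $e^{-2L}$. Write $T=Nt$, with $t\in[L^{1/3},2L^{1/3}]$ and an integer $N\le L^2$.

We first approximate $S_t$ by a matrix of low rank. Let $\varrho$ be the stationary law of the window, so that $\min\varrho\ge c^L$ by (4). Put $t_1=C_2\log2L$. Lemma 3 gives $P_{t_1}(z,z')\le C\varrho(z')$, so $P_{t_1}$ has Hilbert–Schmidt norm at most $C$ on $L^2(\varrho)$. For every $j\ge1$, we can therefore write $P_{t_1}=F+E$ with
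$$\operatorname{rank}F\le j,\qquad\|E\|_{L^2(\varrho)}\le Cj^{-1/2}.$$

Take $m=\lfloor L^{1/3}/t_1\rfloor$ and $j=\lceil\exp(C_AL/m)\rceil$. Then $\|E^m\|\le C^L(Cj^{-1/2})^m\le\eta$. Also, $P_{t_1}^m-E^m=\sum_{l<m}P_{t_1}^lFE^{m-1-l}$ has rank at most $mj$. Hence $S^0=(P_{t_1}^m-E^m)P_{t-mt_1}$ satisfies
$$\|S_t-S^0\|\le2\eta,\qquad\operatorname{rank}S^0\le mj=\exp(O(L^{2/3}\log L)).$$

Among the columns of $S^0$, choose a basis of its range with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus $S^0=S^0\Pi$, where $\Pi$ has at most $mj$ nonzero rows and $\|\Pi\|\le a^L$. For every vector $v$,
$$\|S_tv-S_t\Pi v\|=\|(S_t-S^0)(v-\Pi v)\|\le2\eta(1+a^L)\|v\|.\tag{13}$$
The vector $\Pi v$ has at most $mj$ nonzero entries. By Lemma 7, $S_t\Pi v$ has bond dimension at most $R=mjR_M$.

The algorithm never computes $S^0$ or $\Pi$. It starts from $v_0=\mathbf 1_{y_I}$ and obtains $v_{l+1}$ by rounding $S_tv_l$ to $R$. By (12), (13) and the rounding guarantee,
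$$\|v_{l+1}-P_tv_l\|\le a^{3L}\eta\,\|v_l\|.$$
Since $\|P_t\|=1$, it follows that
$$|v_N(x_I)-p_I|\le(1+a^{3L}\eta)^N-1.$$
For $A$ large, this is at most $e^{-2L}p_I$ by (4). The total cost is polynomial in $L$, $R$ and $R_M$. ∎

### 5.2. Proof of Theorem 1

Take $L=\lceil Cu\log u\rceil$ with $C$ large. By (6), the terms of (3) with $|I|>L$ total at most $\epsilon/4$ in absolute value. Compute the other terms using Proposition 2. There are at most $nL$ of them, and their combined error is at most $4nLe^{-L}\le\epsilon/4$.

Exponentiating the sum gives relative error at most $e^{\epsilon/2}-1\le\epsilon$. The cost is $nL\exp(CL^{2/3}\log L)$, which is the stated bound. ∎

### 5.3. Proof of Theorem 2

Under $\pi$ the path is a time-inhomogeneous Markov chain. With time $s$ remaining, it changes site $i$ from $z$ to $z'\sim z$ at rate
$$q_i(z,z_i')\,\frac{p_s(y\mid z')}{p_s(y\mid z)}.\tag{14}$$
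In the expansion (3) of the logarithm of this ratio, only intervals containing $i$ contribute. By (6), those of length at least two contribute $O(1)$ in total.

Let $d\in\{-1,0,1\}$ be the change that the move makes in the Hamming distance to $y$, and put $\bar s=\min(s,1)$. By (4), the singleton contributes $d\log\bar s+O(1)$. So (14) lies in $[c\bar s^{\,d},C_5\bar s^{\,d}]$ for some constant $C_5$.

Propose each move at rate $C_5\bar s^{\,d}$, and accept it with probability $\vartheta$ equal to (14) divided by this rate. This thinning construction has law $\pi$. Keep lists of the sites where $z$ agrees and disagrees with $y$. The next proposal can then be drawn in $O(1)$ operations, by inverting three elementary integrated intensities.

Lemma 1 bounds the expected number of jumps by $Cn(1+T)$. Since $\vartheta\ge c$, the expected number of proposals is also $O(n(1+T))$.

It remains to decide each proposal exactly, which we do by the series method [6]. By (6) and Proposition 2, $\log\vartheta$ can be computed to within $\delta_L=C\exp(-cL/\log L)$ in $\exp(CL^{2/3}\log L)$ operations. Draw $\Upsilon$ uniformly from $(0,1)$. Starting from a constant, increase $L$ until the estimate differs from $\log\Upsilon$ by more than $\delta_L$. This determines whether $\Upsilon<\vartheta$.

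The density of $\log\Upsilon$ is at most one, so level $L+1$ is reached with probability at most $4\delta_L$. Conditionally on the past, the expected cost of a decision is at most
$$C+\sum_L4\delta_L\exp\big(C(L+1)^{2/3}\log(L+1)\big)\le C.$$
This proves the theorem. ∎

*Proof of Remark 1.* Assumption 1 was used only through Lemma 3. That lemma was needed for heights $t>g$ in Lemma 5, for $T>h$ in Section 4.4, and for $T>L^{1/3}$ in Proposition 2. Restrict the definition of $D$ to heights at most $T_0$, and choose $g$ in Lemma 6 and $L^{1/3}$ to be at least $T_0$. Then none of these cases occurs. ∎

### 5.4. Proof of Theorem 4

We use left-to-right canonical paths on a set with few jumps, as Crosson and Harrow do for spin chains [5].

The density of $\pi$ with respect to $\mu$ is proportional to $F=\prod_iF_i$. Each $F_i$ depends only on the paths in $\mathcal C_i$, and $|\log F_i|\le C(T+m_i)$. For $\theta\ge\theta_0$, set
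$$M=\theta^{-1}\big(C_\theta(1+T)+\log(2n\omega^2/\epsilon^2)\big),\qquad\mathscr G=\{\max_im_i\le M\}.$$
Lemma 1, applied to $\pi$ and to $\mu$, gives $\omega^2\pi(\mathscr G^c)\le\epsilon^2/2$ and $\mu_i(m_i\le M)\ge1/2$.

Let $B=e^{C(T+M)}$, with $C$ large and independent of $\theta$. Within $\mathscr G$, changing one site's path changes $F$ by a factor of at most $B$. Such proposals are therefore accepted with probability at least $1/B$. It also follows that $\pi(\mathscr G\cap\{\mathcal P_i\in\cdot\})\le2B\mu_i$.

Draw $\mathcal P,\mathcal P'$ independently from $\pi$, and put $\mathcal P^{(i)}=(\mathcal P'_{\le i},\mathcal P_{>i})$. For $0\le f\le\omega$,
$$\operatorname{Var}_\pi f\le\frac{\epsilon^2}2+\frac n2\sum_{i=1}^n\mathbb E\Big[\mathbf 1_{\mathscr G\times\mathscr G}\big(f(\mathcal P^{(i)})-f(\mathcal P^{(i-1)})\big)^2\Big].$$
In term $i$, exchange the first $i-1$ coordinates of the two paths. This preserves $\mu\otimes\mu$ and $\mathscr G\times\mathscr G$. It changes $F(\mathcal P)F(\mathcal P')$ by a factor of at most $B$, because only contexts crossing the cut are affected. The two bounds in the preceding paragraph then give
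$$\operatorname{Var}_\pi f\le\epsilon^2/2+4n^2B^3\,\mathcal E_K(f),$$
where $\mathcal E_K(f)=\langle f,(I-K)f\rangle_\pi$.

Since $K$ is lazy and reversible, $\operatorname{Var}_\pi(Kf)\le\operatorname{Var}_\pi f-\mathcal E_K(f)$. Hence an initial density $f\le\omega$ satisfies
$$\operatorname{Var}_\pi(K^sf)\le\epsilon^2/2+\omega^2\exp\big(-s/(4n^2B^3)\big).$$
Thus $\tau(\epsilon,\omega)\le\lceil4n^2B^3\log(2\omega^2/\epsilon^2)\rceil$. Taking $\theta$ large in terms of $\xi$ proves the mixing bound.

For SMC we use a theorem of Marion, Mathews and Schmidler [14], in the form of [17, Theorem 6]. Put $\Lambda=\max_v\mathbb E_{\pi_{v-1}}w_v^2/(\mathbb E_{\pi_{v-1}}w_v)^2$. It states that the relative error is at most $\epsilon$ with probability at least $3/4$, provided
$$N\ge\Lambda\max\{18\log20V,\ 80V^3/\epsilon^2\},\qquad s\ge\max_v\tau_v\big(1/(20NV),2\big).$$

The tempered models share common rate bounds, so the mixing bound applies to every $\tau_v$. Moreover, $|\log w_v|\le C(nT+\sum_im_i)/V$. For $V=\lceil Cn(1+T)\rceil$, Lemma 1 and Hölder's inequality give $\mathbb E_{\pi_{v-1}}w_v^{\pm2}\le C$. By Jensen's inequality, $\Lambda\le C$. So $NVs=\operatorname{poly}(n,1/\epsilon,e^T)$ transitions suffice. ∎

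## 6. Conclusion

For neighbor-dependent models with positive rates, locality of the equilibrium law forces locality of the likelihood at all times. This gives almost-linear likelihood evaluation and optimal-order exact path sampling, however long the branch and however the mutations are arranged.

The constants from our multiscale argument are large, and we have not tested the algorithms numerically. We have not verified Assumption 1 for strongly dependent irreversible models such as the fitted hypermutation model of [22]. In view of Gács's nonergodic one-dimensional systems [8], it should not be expected to follow from positive rates alone. Without it, our polynomial guarantees stop at $T=O(\log n)$. The non-neighboring contexts of [17, Theorem 3] are outside the scope of the method.

## Appendix A. Supporting Results

### A.1. Bounds on Jump Counts

*Proof of Lemma 1.* Fix $i\in I$ and put $S=\sum_{j\in\mathcal C_i\setminus\{i\}}m_j$. Given the other paths, (2) shows that the unnormalized density of $\mathcal P_i$ lies between $\exp(\pm C_1((k+1)t+m_i+S))$.

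Let $m_0\in\{0,1\}$ be the least number of jumps allowed by the endpoints. Paths with $m_0$ jumps have reference mass $t^{m_0}$, and paths with $m$ jumps have mass at most $(at)^m/m!$. Hence
$$\mathbb E[e^{\theta m_i}\mid\text{other paths}]\le e^{C(1+t)+2C_1S}\,t^{-m_0}\sum_{m\ge m_0}\frac{(ate^{\theta+C_1})^m}{m!}\le e^{C_\theta'(1+t)+2C_1S}.$$

Put $\ell_j=\log\mathbb Ee^{\theta m_j}$. These numbers are finite by (2), and $\ell_j\le\theta N$ for $j\notin I$. For $\theta\ge\theta_0=\max(1,4kC_1)$, Hölder's inequality gives
$$\ell_i\le C_\theta'(1+t)+\tfrac12\max_{j\in\mathcal C_i}\ell_j.$$
Iterate this inequality, stopping if a site outside $I$ is reached. That takes at least $\operatorname{dist}(i,I^c)/k$ steps, which proves the lemma. ∎

*Proof of Lemma 2.* (a) The ratio $Z(\alpha',\beta)/Z(\alpha,\beta)$ is the expectation, under the path law for $(\alpha,\beta)$, of the ratio of the two integrands. Only the factors at the first $k$ sites of $I^+$ differ. By (2) and Lemma 1, the expected logarithm of that ratio is at least $-C(1+t+N)$. Apply Jensen's inequality, and then exchange $\alpha$ and $\alpha'$.

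(b) Let $y,y'$ differ only at site $i$, and take $T=1$. Given the other paths, integrate $\prod_{j\in\mathcal C_i}W_j$ over the paths of site $i$ from $x_i$ to a prescribed letter. For every letter, the result lies between $e^{\pm C(1+S)}$. Therefore
$$p_1(y'\mid x)/p_1(y\mid x)\ge\mathbb E_\pi e^{-C(1+S)}\ge c,$$
by Lemma 1 and Jensen's inequality. Multiply by $\rho(x)p_1(y\mid x)$ and sum over $x$. ∎

### A.2. Proof of Proposition 1

**Case 1.** Constants may depend on $B$. Let $\sigma$ be $\rho$ conditioned on the letters outside an interval $J$. Split $J$ into consecutive intervals $J_1,G,J_2$, with $|G|=d$, and put $s=\lfloor\sqrt d\rfloor$.

Deleting the terms $\Psi_I$ that meet $G$ and have $|I|>s$ changes the exponent by at most
$$\sum_{m>s}(d+m)Bm^{-4}\le Cd^{-1/2}.$$
Divide $G$ into $s$ blocks of length at least $s$. The remaining terms couple only consecutive members of the list formed by $J_1$, these blocks and $J_2$. Their total size across any cut is at most $B\sum_mm^{-3}$. By (P1) and (P3), the joint law of $(z_{J_1},z_{J_2})$ under $\sigma$ has
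$$\Delta\le Ce^{-cs}+Cd^{-1/2}\le Cd^{-1/2}.$$
Its density with respect to the product of its marginals is therefore $1+O(d^{-1/2})$.

Cesi's inequality ([4]; see [3, Lemma 3.3]) states that if this density is uniformly within $\varepsilon<1$ of one, then
$$\Big(1-\frac{84\varepsilon}{(1-\varepsilon)^2}\Big)\operatorname{Ent}_\sigma(f^2)\le\sigma\big[\operatorname{Ent}(f^2\mid z_{J_1})+\operatorname{Ent}(f^2\mid z_{J_2})\big].$$

Let $\Gamma(L)$ be the best log-Sobolev constant valid for all such conditional laws with $|J|\le L$. For fixed $L$ it is bounded independently of $n$, because all conditional probabilities are bounded below.

For large $L$ and $L<|J|\le3L/2$, choose at least $c\sqrt L$ disjoint gaps $G$ of length $\lfloor\sqrt L\rfloor$ in the middle third of $J$. For each gap, both $J\setminus J_1$ and $J\setminus J_2$ have length at most $L$. Adding their Dirichlet forms counts only the sites of $G$ twice. Averaging Cesi's inequality over the gaps gives
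$$\Gamma(3L/2)\le(1+CL^{-1/4})\,\Gamma(L).$$
Hence $\Gamma$ is bounded.

**Case 2.** By detailed balance, the change in $\log\rho$ caused by changing site $i$ is bounded and depends only on letters in $\mathcal C_i$. Transform the constant sequence $(o,\dots,o)$ into $z$ from left to right. This writes $\log\rho(z)$, up to a constant, as a sum of bounded local terms. Case 1 applies.

**Case 3.** Let $\rho_i$ be stationary for $\gamma_i$, and consider the law proportional to $\lambda^{-\#{\rm CG}(z)}\prod_i\rho_i(z_i)$. Its flux for a move at site $i$ is $\rho_i(z_i)\gamma_i(b;z_i)$ times a factor not involving site $i$. These fluxes balance at each site, so this law is $\rho$. Case 1 applies.

**Case 4.** Take $\delta_0\le1/2$. Construct the process on $(-\infty,0]$ from three kinds of independent Poisson marks at each site:

* resets to a uniform letter, at rate $a\gamma_{\min}/2$;
* marks of bounded rate that read only the site's own letter;
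* marks of rate $2a\delta_0\gamma_{\max}$ that read its whole context.

The first two kinds implement the rates $(1-\delta_0)\gamma_i$, and the third implements the remainder.

Trace each site backward from time $0$. A lineage ends at a reset, and splits into the whole context at a mark of the third kind. Each such event is a split with probability $p\le C\delta_0$. For small $\delta_0$ all lineages end, and the letters so determined at time $0$ have law $\rho$.

The sites visited from a given site form an interval. Merging overlapping intervals partitions $[n]$. For an interval $A$, let $\zeta_A(y_A)$ be the probability that the lineages from $A$ stay in $A$, merge into the single class $A$, and produce $y_A$. This event depends only on the marks in $A$. Therefore
$$\rho(y)=\sum_{\text{partitions of }[n]\text{ into intervals}}\ \prod_A\zeta_A(y_A).$$

We have $\zeta_{\{i\}}\ge c$ uniformly in $\delta_0$, since the last mark at $i$ may be a reset to $y_i$. A class with $|A|\ge2$ requires at least $m=\lceil(|A|-1)/k\rceil$ splits. The first $m$ splits must occur among the first $|A|+(k+1)m$ events of the combined lineages. Thus $\zeta_A\le2^{|A|+(k+1)m}p^m$.

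It follows that $\rho(y)/\prod_i\zeta_{\{i\}}$ is the partition function of a gas of disjoint intervals of length at least two. Their activities are at most $\varepsilon^{|A|}$, where $\varepsilon\to0$ as $\delta_0\to0$. For small $\varepsilon$, we have $\sum_{A:A\cap I\ne\emptyset}\varepsilon^{|A|}e^{2|A|}\le|I|$ for every interval $I$.

Under this condition, the Kotecký–Preiss theorem [11] expands the logarithm of the partition function over clusters of overlapping intervals. The clusters with union $I$ contribute a function of $y_I$ bounded by $|I|e^{-|I|}$. Case 1 applies. ∎

### A.3. Proof of Lemma 7

Put $s=\lceil\sqrt M\rceil$, and number consecutive disjoint columns to the right of the cut. If there are fewer than $s+1$ of them, the bound follows from the dimension of the right side.

Otherwise write $Q_I=H_0+\dots+H_{s+1}$. For $1\le j\le s$, the operator $H_j$ acts on columns $j$ and $j+1$. The operator $H_0$ acts on column $1$ and everything to its left, and $H_{s+1}$ acts on column $s+1$ and everything to its right.

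For $m\le M$, group the words in the expansion of $Q_I^m$ by the numbers $n_j$ of occurrences of each $H_j$. There are at most $(M+1)^{s+2}$ groups. In each group, some $j\in[1,s]$ has $n_j\le s$.

Set $A=\sum_{i<j}\xi_iH_i$ and $B=\sum_{i>j}\xi_iH_i$, with scalar variables $\xi_i$. Let $X(\xi)$ be the sum of all words of length $m$ in $A,B,H_j$ containing exactly $n_j$ copies of $H_j$. The sum of the group is a coefficient of $X$. By interpolation, it is a linear combination of at most $(M+1)^{s+1}$ values of $X$.

The operators $A$ and $B$ act on opposite sides of the boundary between columns $j$ and $j+1$, so they commute. Each value of $X$ is therefore a linear combination of at most $(M+1)^{2s+2}$ products
$$A^{p_0}B^{q_0}H_jA^{p_1}B^{q_1}\cdots H_jA^{p_{n_j}}B^{q_{n_j}}.$$
Each product is a sum of at most $a^{2ks}$ tensor products across that boundary. Moving the boundary back to the original cut costs a further factor of at most $a^{2ks}$. Multiplying these counts and summing over $m$ gives $\exp(C\sqrt M\log2M)$. ∎
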